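# A Strict Hierarchy of Block-Sample MAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-sample MAC-Bayes bounds of Frey, Zhu and Gastpar split the training set into $J$ blocks and charge one divergence term per block. They can be finite for an algorithm whose classical bound ($J=1$) is infinite. This leaves open whether the classical bound could always do as well with a different algorithm. We show that it cannot, and that every additional block makes new learning problems certifiable. For each $J$, we construct a family of distributions for one-dimensional thresholds on which $J+1$ blocks certify a loss of $\mathcal O(1/n)$. With $J$ blocks, every learner that beats random guessing has unbounded divergence on this family, whatever the sample size and the prior. A hypothesis class admits such families if and only if its Littlestone dimension is infinite. We also give an explicit parity problem in which the sum of three training examples is a perfect classifier with block divergence zero. On this problem, the classical bound needs $\Theta(\log|\mathcal H|)$ examples even with the best learner, which is the largest possible order.

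## 1 Introduction

A generalization bound can be judged on a given algorithm or on a given learning problem. In the second case the algorithm may be designed to suit the bound, and the question is whether the bound can prove that *some* algorithm has small loss. We study this question for block-sample bounds.

We consider binary classification with the zero-one loss. The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{0,1\}$. A *learner* is a kernel $P_{W|S}$ whose output $W$ assigns a label $W(x)$ to each $x\in\mathcal X$. It may be randomized and improper. We write $L(W)$ and $\hat L(W,S)$ for the population and empirical loss. A distribution is *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has population loss zero. Logarithms are natural.

Frey et al. (2026, Corollary 1) proved that

$$
\mathrm{kl}\big(\mathbb E\hat L(W,S)\,\big\|\,\mathbb E L(W)\big)\le\frac1n\sum_{j=1}^J\mathbb E\,D(P_{W|S_j}\|Q), \tag{1}
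$$

where:

- $S_1,\dots,S_J$ are consecutive blocks of $m=n/J$ examples, and $P_{W|S_j}$ is the conditional law of $W$ given one of them.
- $D$ is the KL divergence and $\mathrm{kl}$ is its binary version.
- The prior $Q$ may depend on $P$ but not on $S$. The best choice is $Q=P_W$, which turns the sum into $\sum_j I(W;S_j)$.

Their main example is the sample mean of unit-variance Gaussian data. There the sum in (1) is infinite for $J=1$ and at most $1$ for every $J\ge2$. This separation concerns one algorithm. Adding $\mathcal N(0,1/n)$ noise to the sample mean gives $I(W;S)=\frac12\log2$ at a vanishing cost in loss, so a single block already handles the problem.

To compare the bounds on problems, we call a family $\mathcal P$ of distributions **$J$-certifiable** if for every $\varepsilon>0$ there are a multiple $n$ of $J$ and a learner with

$$
\mathbb E\hat L(W,S)+\frac1n\sum_{j=1}^J I(W;S_j)\le\varepsilon\qquad\text{for all }P\in\mathcal P. \tag{2}
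$$

By (1) and Pinsker's inequality, such a learner has $\mathbb EL(W)\le\varepsilon+\sqrt{\varepsilon/2}$. Appending an unused block therefore shows that a $J$-certifiable family is also $(J+1)$-certifiable. Since (2) allows any learner and any sample size, one might expect the converse to hold as well, at least for $J\ge2$.

Our contributions are as follows.

- We construct families for which we determine exactly which systems of blocks give a useful bound (Theorem 1). The blocks may be unequal and may overlap.
- We deduce that the converse fails for every $J$ over every class of infinite Littlestone dimension, and over no other class (Corollary 1). For permutation-invariant learners, the block size gives a second strict hierarchy (Corollary 2).
- We give an explicit finite problem on which (1) certifies zero loss from three examples, while the case $J=1$ needs a number of examples linear in the dimension (Theorem 2).

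## 2 Related works

The cases $J=1$ and $J=n$ of (1) correspond to the bounds of Xu and Raginsky (2017) and Bu et al. (2020). Harutyunyan et al. (2021) use random subsets of a given size. Bu et al., Harutyunyan et al. (2022) and Frey et al. (2026) all exhibit algorithms that reveal much less about parts of the training set than about the whole. These examples fix the algorithm. Our separations hold against all learners.

Lower bounds on $I(W;S)$ for thresholds begin with Bassily et al. (2018). The closest result to Theorem 1 is due to Livni and Moran (2020). They show that, for every learner of thresholds, there is a realizable distribution under which, with probability at least $1/16$, either the loss or the full-sample divergence is large. Pradeep et al. (2022) show that classes of finite Littlestone dimension are learnable with bounded information; see also Moran et al. (2023). These results concern $J=1$.

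In convex optimization, the lower bounds of Livni (2023) and Haghifam et al. (2023) apply to individual-sample bounds too, so they do not distinguish between numbers of blocks. We know of no earlier separation of $J$ from $J+1$ blocks that holds for all learners.

Theorem 2 is related to memorization lower bounds (Brown et al., 2021). Feldman et al. (2025) give $d$-dimensional binary classification problems that are learnable from one example but require $I(W;S)=\Omega(d/n)$. In our example the requirement stays at $\Omega(d)$ up to $n=d/4$, while the information about each block can be zero. Our Fourier argument resembles the list reconstruction used for private learning in arXiv:2612.36889.

Several ingredients are borrowed. The use of Ramsey's theorem follows Alon et al. (2019) and Livni and Moran. Hiding coordinates in a coset of a code is the coset coding of Ozarow and Wyner (1984). Drawing a second sample from the posterior and examining its overlap with the first is a device used, for example, by Mossel et al. (2022). Lemma 2 is a finite form of the stability of Hilbert space in the sense of Krivine and Maurey (1981). The distributions in Section 4 are built from the key distribution scheme of Blom (1984).

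## 3 The hierarchy of block-sample bounds

A *block system* is a collection $\mathcal U$ of subsets of $[n]=\{1,\dots,n\}$ whose union is $[n]$. We allow a separate prior $Q_U$ for each block and write

$$
S_U=(Z_i)_{i\in U},\qquad D_U=D(P_{W|S_U}\|Q_U).
$$

Given integers $1\le t<k$, we call $T\subseteq[n]$ *scattered* if $|T|=k$ and $|T\cap U|\le t$ for all $U\in\mathcal U$.

**Theorem 1.** *Let $\mathcal H$ have infinite Littlestone dimension, as the thresholds on $\mathbb N$ do. Let $1\le t<k$ and $\eta\in(0,1)$. There is a family $\mathcal P$ of finitely supported realizable distributions such that the following holds for every $n$ and every block system $\mathcal U$.*

1. *If a scattered set exists, there is a deterministic learner with outputs in $\mathcal H$ such that, for all $P\in\mathcal P$ and all pairwise disjoint $U_1,\dots,U_J\in\mathcal U$,*
$$
\mathbb E\hat L(W,S)\le\eta^{\lfloor n/k\rfloor},\qquad\sum_{j=1}^JI(W;S_{U_j})\le\eta.
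$$

2. *If no scattered set exists, then for every learner, every $b>0$ and every $\varepsilon\in(0,1/2)$ there is $P\in\mathcal P$ such that, for all priors,*
$$
\mathbb P\Big(L(W)\le\tfrac12-\varepsilon\ \text{ and }\ \max_{U\in\mathcal U}D_U\le b\Big)\le\varepsilon. \tag{3}
$$

The proof is in Appendix B. Each example carries a random name and a list of secret shares. Any $k$ examples with distinct names can reconstruct a perfect threshold. Which threshold they obtain is independent of any $t$ of their names, but reveals a linear relation among any $t+1$.

For item 2, we draw a second training set from the posterior given $W$. If the divergences are bounded, the two training sets are unlikely to share a name or to reconstruct a common threshold. We then show that, for a suitable $P$, two such training sets almost never lead to the same accurate classifier.

**Remark 1 (Expected divergence).** Suppose that no scattered set exists and that a learner has $\mathbb EL(W)\le\frac12-\gamma$ throughout $\mathcal P$, for some $\gamma>0$. Then $\mathbb P(L(W)\le\frac12-\frac\gamma2)\ge\gamma$. Applying (3) with $\varepsilon=\gamma/2$ and $Q_U=P_W$ gives a distribution with $\sum_UI(W;S_U)\ge b\gamma/2$. Since $b$ is arbitrary,

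$$
\sup_{P\in\mathcal P}\sum_{U\in\mathcal U}I(W;S_U)=\infty. \tag{4}
$$

We now specialize Theorem 1 in two ways. The proofs are in Appendix C.

**Corollary 1 (Number of blocks).** *If $\mathcal H$ has infinite Littlestone dimension, then for every $J\ge1$ there is a family of realizable distributions that is $J'$-certifiable exactly when $J'>J$. For these $J'$, (1) certifies $\mathbb EL(W)=\mathcal O(1/n)$. If $\mathcal H$ has finite Littlestone dimension, every family of realizable distributions is $1$-certifiable.*

**Corollary 2 (Size of blocks).** *Let $\mathcal H$ have infinite Littlestone dimension, and let $m\ge1$ and $\eta\in(0,1)$. There is a family $\mathcal P$ of realizable distributions with the following properties for every $n>m$.*

1. *Some permutation-invariant learner has $\mathbb E\hat L\le\eta^{\lfloor n/(m+1)\rfloor}$ and $\sum_jI(W;S_j)\le\eta$ throughout $\mathcal P$, for every partition into blocks of size at most $m$.*
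2. *For every learner with $\sup_{P\in\mathcal P}\mathbb EL(W)<\frac12$, the average of $I(W;S_U)$ over all sets $U$ of size $m+1$ is unbounded on $\mathcal P$. For a permutation-invariant learner, each of these terms is unbounded.*

**Remark 2.** Harutyunyan et al. (2022) bound the squared generalization gap through the information in pairs of examples. Corollary 2 with $m=1$ gives a problem on which that bound is vacuous in the worst case for every learner that beats random guessing, although the individual-sample bound succeeds.

## 4 Example: Parity learning with the sample sum

The first step of the hierarchy already occurs in an explicit problem, with a finite-field version of the sample mean as the learner. Let $\mathcal X=\mathbb F_2^d\times\mathbb F_2^d$. For $x=(u,v)$ and $x'=(u',v')$, put

$$
\omega(x,x')=\langle u,v'\rangle+\langle u',v\rangle .
$$

Each labeled point $z'=(x',y')$ defines a classifier $h_{z'}(x)=\omega(x,x')+y'$. These classifiers form the class $\mathcal H$ of all $2^{2d+1}$ affine functions on $\mathcal X$.

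For a symmetric matrix $M\in\mathbb F_2^{(d+1)\times(d+1)}$, let $P_M$ be the law of $((u,v),y)$, where $u$ is uniform and

$$
\binom yv=M\binom1u .
$$

**Theorem 2.**

1. *Let $n\ge3$, and let $n'$ be the largest odd integer not exceeding $n$. Under every $P_M$, the classifier $W=h_{Z_1+\dots+Z_{n'}}$ has empirical loss zero and is independent of any $n'-1$ examples. Hence (1) certifies $\mathbb EL(W)=0$ for every divisor $J\ge2$ of $n$.*

2. *Let $n\le d/4$. For every learner there is $M$ such that, under $P_M$ and for every prior $Q$,*
$$
1-2\,\mathbb EL(W)\le\mathbb E\min\Big\{1,\ \frac6d\,D(P_{W|S}\|Q)\Big\}+\frac5d. \tag{5}
$$

The proof is in Appendix D.

**Remark 3.** Let $d\ge80$ and $n\le d/4$, and suppose that a learner has $\mathbb EL(W)\le1/4$ under every $P_M$. By (5), for some $M$ the right side of (1) with $J=1$ is at least $\frac13-\frac{10}{3d}>\log\frac43$. This is too large to certify a loss of $1/4$, even with zero empirical loss. The classical bound therefore needs more than $d/4$ examples.

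Conversely, for any finite class, a consistent proper learner has divergence at most $\log|\mathcal H|$ from the uniform prior. The gap between three and $\Theta(\log|\mathcal H|)$ examples thus has the largest order possible for a realizable problem.

## 5 Conclusions and limitations

The advantage of block-sample bounds over classical ones survives optimization over the learner, the prior and the sample size. No fixed number of blocks captures all of it.

The results have three limitations. **(a)** The families in Theorem 1 are specially constructed, and the use of Ramsey's theorem makes the domains very large. Theorem 2 gives the optimal quantitative gap for the first step only. We leave open whether $J$ and $J+1$ blocks can be separated by $\Omega_J(\log|\mathcal H|)$ examples for $J\ge2$. **(b)** As in Livni and Moran (2020), the hard distribution depends on the learner. This is unavoidable, since a learner designed for a single distribution can ignore its data. **(c)** The lower bounds concern priors that do not depend on the sample. They do not apply to conditional mutual information or to sample compression bounds.

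## A Two lemmas

The first lemma is a standard change of measure.

**Lemma 1.** *Let $\lambda>0$, and let $\varphi$ be a $[0,1]$-valued function with $\mathbb E\varphi(S_U,w)\le e^{-\lambda}$ for every fixed $w$. Then, for every prior and every $b>0$,*

$$
\mathbb E\big[\mathbf 1_{D_U\le b}\,\varphi(S_U,W)\big]\le\frac{\mathbb E[\mathbf 1_{D_U\le b}D_U]+\log2}{\lambda}.
$$

*Proof.* The Donsker–Varadhan inequality and the bound $e^{\lambda\varphi}\le1+e^\lambda\varphi$ give

$$
\lambda\,\mathbb E[\varphi(S_U,W)\mid S_U]\le D_U+\log\big(1+e^\lambda\,\mathbb E_{w\sim Q_U}\varphi(S_U,w)\big).
$$

The last term is nonnegative, and its mean is at most $\log2$ by Jensen's inequality. Multiply by the indicator and take expectations. ∎

The second lemma replaces one increasing tuple by independent pieces. Let $\mathcal I$ be a linearly ordered set of size $r\ge2$. A *product form* is a function $\Psi:[R]^{\mathcal I}\to\mathbb R$ given by

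$$
\Psi(p)=\sum_{w\in\mathcal W}\prod_{B\in\Pi}g_B(w,p_B),
$$

where:

- $\mathcal W$ is finite and $\Pi$ is a partition of $\mathcal I$.
- All factors satisfy $|g_B|\le e$.
- Two distinguished parts $B$ satisfy $\sum_wg_B(w,p_B)^2\le1$ for all $p_B$.

Throughout, "increasing" means strictly increasing.

**Lemma 2.** *For all $r$ and $K$ there is $R$ with the following property. Given at most $K$ product forms, there is $\Gamma\subseteq[R]$ with $|\Gamma|\ge r$ such that each form satisfies*

$$
\Psi(p)\le1+\mathbb E\Psi(\tilde p)\qquad\text{for all increasing }p:\mathcal I\to\Gamma.
$$

*Here the pieces $\tilde p_B$, for $B$ in the partition of that form, are independent and uniform on the increasing maps $B\to\Gamma$.*

*Proof.* Put $\zeta=1/(2r^2)$. Choose $\ell\ge3$ with $\pi e^{2r}/(\log\ell-1)\le\zeta$ and $2e^{2r}r^2/\ell\le1/2$. By the Cauchy–Schwarz inequality, $|\Psi|\le e^{2r}$.

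Color each $r$-subset of $[R]$ by the list of integers $\lfloor\Psi(p)/\zeta\rfloor$, indexed by the forms and by the $r!$ order types of bijections $p$ from $\mathcal I$ onto the subset. The number of colors is bounded in terms of $r$ and $K$ alone. By Ramsey's theorem, for large $R$ there is a monochromatic set $\Gamma$ of size $\ell+r-2$. Fix one form. For each order type $\rho$ there is then a number $\alpha_\rho$ such that $\Psi(p)\in[\alpha_\rho,\alpha_\rho+\zeta)$ for all injective $p:\mathcal I\to\Gamma$ of type $\rho$.

Suppose that $\rho'$ arises from $\rho$ by exchanging two indices $i,j$ from different parts, where $j$ immediately follows $i$ in $\rho$. Place the indices preceding this pair at the bottom of $\Gamma$ and those following it at the top, in the order $\rho$. This leaves $\ell$ values $\gamma_1<\dots<\gamma_\ell$ for $p_i$ and $p_j$.

Split the factors into two groups that separate the part of $i$ from the part of $j$ and contain one distinguished factor each. At $(p_i,p_j)=(\gamma_a,\gamma_{a'})$ we then have $\Psi=\langle u_a,v_{a'}\rangle$, for vectors in $\mathbb R^{\mathcal W}$ of norm at most $e^r$.

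Hilbert's inequality (Hardy et al., 1952) states that $|\sum_{a\ne a'}x_ay_{a'}/(a'-a)|\le\pi\|x\|_2\|y\|_2$ for real sequences $x,y$. Applying it in each coordinate and using the Cauchy–Schwarz inequality gives

$$
\bigg|\sum_{a<a'}\frac{\langle u_a,v_{a'}\rangle-\langle u_{a'},v_a\rangle}{a'-a}\bigg|\le\pi\ell e^{2r}.
$$

Each numerator is within $\zeta$ of $\alpha_\rho-\alpha_{\rho'}$, and $\sum_{a<a'}1/(a'-a)\ge\ell(\log\ell-1)$. Hence $|\alpha_\rho-\alpha_{\rho'}|\le2\zeta$.

An order type that is increasing on every part can be sorted by at most $\binom r2$ such exchanges, because every inverted pair lies in two different parts. So $|\Psi(p)-\Psi(\tilde p)|\le r^2\zeta=1/2$ whenever $\tilde p$ is injective. The probability that $\tilde p$ is not injective is at most $r^2/\ell$. This event contributes at most $2e^{2r}r^2/\ell\le1/2$ to the expected difference. ∎

## B Proof of Theorem 1

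### Choice of the family $\mathcal P$

Fix a prime $q\ge k$ and an integer $R$. Elements of $\mathbb F_q$ are called *names*. Consider the Reed–Solomon code

$$
\mathsf C=\{(f(1),\dots,f(k)):f\in\mathbb F_q[X],\ \deg f<t\}.
$$

It has $q^t$ elements, and its projection onto any $t$ coordinates is bijective. Let $\mathcal A=\mathbb F_q^k/\mathsf C$, and write $[\mathbf c]$ for the coset of $\mathbf c\in\mathbb F_q^k$. Order the set

$$
\mathcal I=(\mathbb F_q\times\{0\})\ \sqcup\ \mathcal A\ \sqcup\ (\mathbb F_q\times\{1\})
$$

so that these three pieces appear from left to right. A *placement* is an increasing map $p:\mathcal I\to[R]$.

Let $\mathcal T$ be the set of $k$-tuples of distinct names. A *sharing* $\sigma$ of $p$ assigns to each $\mathbf c\in\mathcal T$ a vector $\sigma_{\mathbf c}\in\mathbb Z_R^k$ with

$$
\sigma_{\mathbf c,1}+\dots+\sigma_{\mathbf c,k}\equiv p_{[\mathbf c]}\pmod R. \tag{6}
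$$

The share $\sigma_{\mathbf c,l}$ belongs to the name $c_l$. The *tag* $\tau_c$ consists of the name $c$ and all its shares, indexed by their tuples. Let $\mathcal G$ be the finite set of possible tags.

A *ladder* is a finite ordered subset of $\mathcal X$ on which $\mathcal H$ realizes the indicator of every final segment. A class of infinite Littlestone dimension has ladders of every length, by a theorem of Shelah (see Alon et al., 2019). Subsets of ladders are ladders, so we can choose pairwise disjoint ladders of any prescribed lengths, one for each pair $(q,R)$. We identify the ladder for $(q,R)$ with $[R]\times\mathcal G$ in lexicographic order. For $v\in[R]$, fix $h_v\in\mathcal H$ with $h_v(v',\tau)=\mathbf 1_{v'>v}$ on this ladder.

Let $P_{p,\sigma}$ be uniform on the $2q$ examples

$$
\big((p_{c,y},\tau_c),\,y\big),\qquad c\in\mathbb F_q,\ y\in\{0,1\}.
$$

Every $h_{p_a}$ with $a\in\mathcal A$ has loss zero under this distribution. The family $\mathcal P$ consists of all $P_{p,\sigma}$, over all $R$ and all primes $q\ge q_0$. Here $q_0\ge k$ is so large that, for $q\ge q_0$ and $\delta=\binom k2/q$,

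$$
\delta\le\min\{\eta,\tfrac12\},\qquad(k+1)\big(H_2(\delta)+\delta k\log q\big)\le\eta, \tag{7}
$$

where $H_2$ is the binary entropy.

### Item 1: A learner with small block divergences

Let $T$ be scattered, and let $\mathbf c\in\mathbb F_q^k$ list the names of the examples indexed by $T$. The learner reads $(q,R)$ from the ladder containing its data. If the entries of $\mathbf c$ are distinct, it computes $p_{[\mathbf c]}$ from (6) and outputs $h_{p_{[\mathbf c]}}$. Otherwise it does the same with the lexicographically first $k$ indices whose names are distinct. If there are no such indices, it outputs $h_R$.

The empirical loss is zero except in the last case. That case requires a repeated name in each of $\lfloor n/k\rfloor$ disjoint groups of $k$ examples. Hence $\mathbb E\hat L\le\delta^{\lfloor n/k\rfloor}$.

Fix $P\in\mathcal P$. Let $V$ be a constant symbol if the entries of $\mathbf c$ are distinct, and let $V=W$ otherwise. Since $W$ takes at most $q^{k-t}+1\le q^k$ values, $H(V)\le H_2(\delta)+\delta k\log q$. Moreover, $W$ is a function of $([\mathbf c],V)$.

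Given $[\mathbf c]$, any $t$ coordinates of $\mathbf c$ are jointly uniform. So $[\mathbf c]$ is independent of $S_U$ for every $U\subseteq[n]$ with $|U\cap T|\le t$. For such $U$,

$$
I(W;S_U)\le I([\mathbf c];S_U)+H(V)=H(V). \tag{8}
$$

At most $k$ of the disjoint blocks $U_j$ meet $T$, and (8) applies to each of them. The remaining blocks are independent, so their mutual informations with $W$ sum to at most that of their union, to which (8) also applies. The total is at most $(k+1)H(V)\le\eta$ by (7).

### Item 2: Parameters and a second training set

Choose a prime $q\ge q_0$ so large that $\lambda=\log\big(q/(2^{k+1}n^{2k})\big)$ is positive and

$$
\frac{2^n(b+\log2)}{\lambda}\le\frac\varepsilon2,\qquad2(2q)^n\exp\Big(n-\frac{q\varepsilon^2}{2k}\Big)\le\frac\varepsilon2. \tag{9}
$$

Take $R$ from Lemma 2 with $r=|\mathcal I|$ and $K=(2q)^{2n}$. Restricting $W$ to the ladder for $(q,R)$ preserves its loss and, by data processing, does not increase any divergence. We may therefore assume that $W$ lies in the finite set $\mathcal W$ of binary functions on this ladder.

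Under $P_{p,\sigma}$, we identify a training set with its *pattern* $s=((c_i,y_i))_{i\le n}$, which is uniform on $(2q)^n$ values. Let $f_s(w)$ be the probability that the learner outputs $w$ on this training set. It depends on $p$ and $\sigma$. Let $N(s)$ be the set of names in $s$, and put

$$
\mathcal I(s)=\big(N(s)\times\{0,1\}\big)\ \cup\ \{[\mathbf c]:\mathbf c\in\mathcal T\cap N(s)^k\}.
$$

Two patterns $s,s'$ are *separated* if $\mathcal I(s)\cap\mathcal I(s')=\emptyset$.

Draw $S'$ from the conditional law of $S$ given $W$, conditionally independently of $S$. For every $w$ of positive probability,

$$
\mathbb P(S=s,S'=s',W=w)=(2q)^{-n}\frac{f_s(w)f_{s'}(w)}{\sum_{s''}f_{s''}(w)}\le(2q)^{-n}\sqrt{f_s(w)f_{s'}(w)}, \tag{10}
$$

because the denominator is at least $\max\{f_s(w),f_{s'}(w)\}$. We treat non-separated and separated pairs in turn.

### Item 2: Bounded divergences force separation

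Write $c_i$ and $c'_i$ for the names in $s$ and $s'$. For $U\in\mathcal U$, let $\mathcal E_U(s_U,s')$ be the event that at least one of the following holds:

- $c_i\in N(s')$ for some $i\in U$.
- There are a set $\Lambda\subseteq[k]$ of size $t+1$, distinct indices $i_l\in U$ and indices $i'_l\in[n]$, for $l\in\Lambda$, such that $(c_{i_l}-c'_{i'_l})_{l\in\Lambda}$ lies in the projection of $\mathsf C$ onto $\Lambda$.

If $s$ and $s'$ are not separated, then some $\mathcal E_U$ occurs. Indeed, a common name gives the first condition, since $\mathcal U$ covers $[n]$. A common coset gives distinct $i_1,\dots,i_k$ and some $i'_1,\dots,i'_k$ with $(c_{i_l}-c'_{i'_l})_{l\le k}\in\mathsf C$. As $\{i_1,\dots,i_k\}$ is not scattered, some block contains $t+1$ of these indices, which gives the second condition.

For fixed $s'$, each choice of $\Lambda$ and of the indices satisfies the second condition with probability $1/q$ over $S_U$. Hence

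$$
\mathbb P\big(\mathcal E_U(S_U,s')\big)\le\frac{n^2+2^kn^{2k}}q\le e^{-\lambda}.
$$

Apply Lemma 1 to $\varphi(s_U,w)=\mathbb P(\mathcal E_U(s_U,S')\mid W=w)$ and sum over the at most $2^n$ blocks. By (9), for every $p$, every $\sigma$ and all priors,

$$
\mathbb P\Big(S,S'\text{ not separated},\ \max_UD_U\le b\Big)\le\frac\varepsilon2. \tag{11}
$$

### Item 2: Separated training sets rarely share an accurate output

It remains to find $p$ and $\sigma$ with

$$
\mathbb P\big(S,S'\text{ separated},\ L(W)\le\tfrac12-\varepsilon\big)\le\frac\varepsilon2. \tag{12}
$$

Fix $p$ for now, and draw $\sigma$ uniformly from its sharings. The vectors $\sigma_{\mathbf c}$ are independent, and any $k-1$ entries of one vector are independent and uniform. Fix separated patterns $s,s'$, and put

$$
N=N(s)\cup N(s'),\qquad \xi=(\sigma_{\mathbf c})_{\mathbf c\in\mathcal T\cap N^k}.
$$

We use three facts.

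**(i)** *The mean $\bar f_s(w)=\mathbb E_\sigma f_s(w)$ depends on $p$ only through $p_{\mathcal I(s)}$.* The names in $N(s)$ hold at most $k-1$ shares of any tuple outside $N(s)^k$, and the law of those shares does not depend on $p$. The definition of $\bar f_s$ also makes sense when $p$ is not increasing.

**(ii)** *Given $\xi$, the variables $f_s(w)$ and $f_{s'}(w)$ are independent.* The sets $N(s)$ and $N(s')$ are disjoint. The shares they hold outside $\xi$ are independent, uniform, and independent of $\xi$.

**(iii)** *The collection $(\tau_c)_{c\notin N}$ is independent of $\xi$.* It involves only tuples outside $N^k$. Also, each single tag has independent uniform shares, since it holds at most one share of each tuple and $k\ge2$. Thus the function $\bar w_c(v)=\mathbb E_\sigma w(v,\tau_c)\in[0,1]$ does not depend on $p$.

For fixed $w$, let $\Delta_c=w(p_{c,1},\tau_c)-w(p_{c,0},\tau_c)\in[-1,1]$, so that $L(w)=\frac12-\frac1{2q}\sum_c\Delta_c$. Put $\mu=\varepsilon/k$ and $G_w=\exp\big(\frac\mu2\sum_{c\notin N}\Delta_c\big)$. Since $|N|\le2n$ and $\mu\le1$,

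$$
\mathbf 1_{L(w)\le1/2-\varepsilon}\le e^{n-\mu\varepsilon q}\,G_w. \tag{13}
$$

We use the following inequality of Finner (1992). If $Y_1,Y_2,\dots$ are finitely many nonnegative functions of independent random variables, each of which enters at most $k$ of the functions, then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^k)^{1/k}$. We obtain

$$
\mathbb E_\sigma G_w^2\overset{(a)}\le\prod_{c\notin N}\big(\mathbb E_\sigma e^{k\mu\Delta_c}\big)^{1/k}\overset{(b)}\le e^{qk\mu^2/2}\prod_{c\notin N}e^{\mu(\bar w_c(p_{c,1})-\bar w_c(p_{c,0}))}, \tag{14}
$$

where (a) holds because each $\sigma_{\mathbf c}$ enters only $k$ tags, and (b) is Hoeffding's lemma. Next,

$$
\begin{aligned}
\mathbb E_\sigma\Big[\sqrt{f_s(w)f_{s'}(w)}\,G_w\Big]
&\overset{(c)}\le\mathbb E_\xi\sqrt{\mathbb E[f_s(w)\mid\xi]\;\mathbb E[f_{s'}(w)\mid\xi]\;\mathbb E_\sigma G_w^2}\\
&\overset{(d)}\le\sqrt{\bar f_s(w)\,\bar f_{s'}(w)\,\mathbb E_\sigma G_w^2},
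\end{aligned} \tag{15}
$$

where (c) is the Cauchy–Schwarz inequality given $\xi$, together with (ii) and (iii), and (d) is the Cauchy–Schwarz inequality over $\xi$. Combining (10) with (13)–(15) yields

$$
\mathbb E_\sigma\,\mathbb P\big(S=s,S'=s',L(W)\le\tfrac12-\varepsilon\big)\le(2q)^{-n}\exp\Big(n-\frac{3q\varepsilon^2}{4k}\Big)\Psi_{s,s'}(p), \tag{16}
$$

with

$$
\Psi_{s,s'}(p)=\sum_{w\in\mathcal W}\sqrt{\bar f_s(w)}\sqrt{\bar f_{s'}(w)}\prod_{c\notin N}e^{\frac\mu2\bar w_c(p_{c,1})}\,e^{-\frac\mu2\bar w_c(p_{c,0})}.
$$

By (i) and separation, $\Psi_{s,s'}$ is a product form. Its distinguished parts are $\mathcal I(s)$ and $\mathcal I(s')$. All other parts are singletons, and those in $\mathcal A$ have factor $1$. Apply Lemma 2 to the forms of all separated pairs, and let $p$ be any placement with values in the resulting set $\Gamma$.

Under $\tilde p$, the coordinates $\tilde p_{c,0}$ and $\tilde p_{c,1}$ with $c\notin N$ are independent and uniform on $\Gamma$. The means in the two exponents for $c$ therefore cancel. By Hoeffding's lemma, the product of these two factors has expectation at most $e^{\mu^2/16}$. Since the pieces of $\tilde p$ are independent and $\sum_w\sqrt{\bar f_s(w)\bar f_{s'}(w)}\le1$ always, we obtain

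$$
\Psi_{s,s'}(p)\le1+e^{q\mu^2/16}\le2\exp\Big(\frac{q\varepsilon^2}{4k}\Big).
$$

Now sum (16) over the at most $(2q)^{2n}$ separated pairs. By (9), inequality (12) holds on average over $\sigma$, and hence for some $\sigma$. Neither $p$ nor $\sigma$ depends on the priors. Adding (11) and (12) proves (3). ∎

## C Proof details for the corollaries in Section 3

### C.1 Proof of Corollary 1

For a class of infinite Littlestone dimension, take $t=1$, $k=J+1$ and $\eta=1/2$ in Theorem 1. A partition into $J'$ nonempty blocks has a scattered set exactly when $J'>J$. In that case item 1 gives (2) for large $n$. The standard implication

$$
\mathrm{kl}(a\|a')\le x\quad\Longrightarrow\quad a'\le a+\sqrt{2ax}+2x
$$

then turns (1) into $\mathbb EL(W)=\mathcal O(1/n)$.

If $J'\le J$, a learner satisfying (2) with $\varepsilon=1/8$ would have $\mathbb EL(W)\le3/8$ and $\sum_jI(W;S_j)\le n/8$ throughout $\mathcal P$. This contradicts (4).

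For a class of finite Littlestone dimension, we use the result of Pradeep et al. (2022). For every $\alpha>0$ there are $n_0$, $B<\infty$ and a learner on $n_0$ examples with $\mathbb EL(W)\le\alpha$ and $I(W;S)\le B$ under all realizable distributions. Run this learner on the first $n_0$ of $n$ examples. The left side of (2) with $J=1$ is then at most $\alpha+(n_0+B)/n$, which can be made arbitrarily small. ∎

### C.2 Proof of Corollary 2

Take $t=m$ and $k=m+1$. If $\mathcal U$ consists of all sets of size at most $m$, every $k$-set is scattered. Item 1 of Theorem 1 gives one learner that has the stated bounds for all partitions into such blocks. Apply this learner to a uniformly random permutation of the training set. The bound on the empirical loss is unchanged. The information bound is preserved because mutual information is convex in the kernel.

If $\mathcal U$ consists of all sets of size $m+1$, no set is scattered, and (4) applies. For a permutation-invariant learner, all terms in (4) are equal. ∎

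## D Proof of Theorem 2

Write $\tilde u=(1,u)$ and $\tilde v=(y,v)$. For labeled points $z,z'$, define

$$
\chi(z,z')=(-1)^{\langle\tilde u,\tilde v'\rangle+\langle\tilde u',\tilde v\rangle}=(-1)^{\omega(x,x')+y+y'}.
$$

### Item 1: The sample sum

Since $M$ is symmetric, $\chi(z,z')=1$ for all $z,z'$ in the support of $P_M$. So $h_{z'}$ makes no error on the support whenever $z'$ belongs to it. The distribution $P_M$ is uniform on an affine subspace. A sum of an odd number of independent examples is therefore uniform on this subspace, even given all summands but one. Any $n'-1$ examples omit a summand, which proves the independence claim. Finally, a block has at most $\lfloor n/2\rfloor\le n'-1$ examples when $J\ge2$.

### Item 2: The lower bound

Draw $M$ uniformly from the symmetric matrices. Draw $S$ and a test example $Z_0$ independently from $P_M$. Choose $B\subseteq[n]$ such that $(\tilde u_i)_{i\in B}$ is a basis of the span of $\tilde u_1,\dots,\tilde u_n$. Given $S$, the vector $\tilde u_0$ lies in this span with probability at most $2^{n-1-d}$.

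If it lies outside, then $\tilde v_0=M\tilde u_0$ is uniform subject to the $|B|$ independent linear constraints $\chi(Z_0,Z_i)=1$, $i\in B$. To see this, express the bilinear form $M$ in a basis beginning with $(\tilde u_i)_{i\in B}$ and $\tilde u_0$. Its entries on and above the diagonal are independent and uniform. The training set reveals exactly the first $|B|$ rows, and hence exactly the first $|B|$ entries of the next row.

Consequently, the law of $Z_0$ given $S$ is within total variation distance $2^{n-1-d}$ of the probability measure $\nu_S$ whose density with respect to the uniform measure is $\prod_{i\in B}(1+\chi(z_0,Z_i))$.

For a classifier $w$, define

$$
\hat w(x')=4^{-d}\sum_{x\in\mathcal X}(-1)^{w(x)+\omega(x,x')}.
$$

Since $\omega$ is nondegenerate, Parseval's identity gives $\sum_{x'}\hat w(x')^2=1$. Write $Z_i=(X_i,Y_i)$ and $X_A=\sum_{i\in A}X_i$.

Expand the density of $\nu_S$ as a sum over $A\subseteq B$, and integrate it against $(-1)^{w(x_0)+y_0}$. Terms with $|A|$ even vanish on averaging over $y_0$. A term with $|A|$ odd contributes $\pm\hat w(X_A)$. Thus

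$$
\mathbb E_{\nu_S}(-1)^{w(x_0)+y_0}\le\varphi(S,w):=\min\bigg\{1,\sum_{A\subseteq[n],\ |A|\text{ odd}}|\hat w(X_A)|\bigg\}.
$$

The output $W$ and the test example are conditionally independent given $S$. It follows that

$$
1-2\,\mathbb EL(W)\le\mathbb E\varphi(S,W)+2^{n-d} \tag{17}
$$

on average over $M$. Fix an $M$ for which (17) holds.

Under $P_M$, each $X_A$ with $|A|$ odd is uniform on $2^d$ points. For fixed $w$, the Cauchy–Schwarz inequality and Parseval's identity give $\mathbb E|\hat w(X_A)|\le2^{-d/2}$. Hence

$$
\mathbb E\varphi(S,w)\le2^{n-1-d/2}\le2^{-d/4}.
$$

Apply Lemma 1 with $U=[n]$ and $b=\lambda=(d\log2)/4$, and bound $\varphi$ by $1$ where the divergence exceeds $\lambda$. For every prior $Q$, this gives

$$
\mathbb E\varphi(S,W)\le\mathbb E\min\Big\{1,\frac{D(P_{W|S}\|Q)}\lambda\Big\}+\frac4d.
$$

We have $\lambda\ge d/6$, and $2^{n-d}\le2^{-3d/4}\le1/d$ because $d\ge4n\ge4$. Substituting into (17) proves (5). ∎
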